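\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\EB}{\mathbb{E}}
\newcommand{\PB}{\mathbb{P}}
\newcommand{\RB}{\mathbb{R}}
\newcommand{\BM}{\mathcal{B}}
\newcommand{\IM}{\mathcal{I}}
\newcommand{\SM}{\mathcal{S}}
\newcommand{\UM}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\hV}{\widehat{V}}
\newcommand{\tr}{\widetilde{r}}
\newcommand{\Screen}{\textsc{Screen}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\begin{document}

\title{Paying for Exploration with Bias\\ in Online Data Collection}
\author{Claude}
\date{Autonomous unpublished manuscript}
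\maketitle

\begin{abstract}
An agent with budget $B$ can buy samples from several sources that identify
the same mean, and competes with an oracle that buys only from the most
cost-effective source. The hard instances lie near a tie between sources.
Existing bounds put the worst-case regret ($B^2$ times the excess MSE) at the
bandit rate $\sqrt B$, but they concern the sample mean or unbiased estimators.
We ask how much of this cost of exploration can be paid in bias instead.
The answer depends on third moments. If the tied sources have distinct
cost-adjusted third moments, the local minimax regret over all policies and
estimators is $(\Lambda^2+o(1))\log^4B$, where $\Lambda$ is an explicit function of
four moments of each source. One procedure attains this constant at all such
ties. We also find the whole trade-off: a bias allowance of
$a\Lambda(\log^2B)/B$, with $0<a<1$, yields regret $B^{(1-\sqrt a)/2+o(1)}$.
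The two-step GMM estimator has worst-case regret at least $B^{1/2-o(1)}$ under every
policy with a short initial exploration. If two tied sources have the same
cost-adjusted third moment, no estimator improves on $\sqrt B$.
\end{abstract}

\section{Introduction}

The same quantity can often be measured in several ways. A treatment effect can
be estimated with different sets of covariates, and an integral with different
Monte Carlo samplers. The options differ in cost and in variance, and the
variances are learned only by spending part of the budget.
\citet{gupta2024} formalize such problems as \emph{Online Moment Selection}
(OMS). They combine the generalized method of moments (GMM) with online data
collection policies, and match the oracle allocation to first order at every
fixed instance where that allocation is unique.

An agent who is unsure which source is best must also allow for sources that are
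almost equally good. Indeed, every connected model in which the identity of the
best source varies contains a tie. Near a tie the choice of source is a hard
bandit problem. When the gap between two sources is of order $B^{-1/2}$, no policy
can reliably tell them apart within budget $B$, and the equivalent of about
$\sqrt B$ units of budget is wasted. In an ordinary bandit problem this loss is
final, since rewards are simply added up. In data collection, the agent has one
more move: choosing the estimator.

In this work, we ask whether that last move can recover what exploration has lost.
We study the instance of OMS in which every source supplies one unbiased
measurement of the target, with arbitrary costs and unknown bounded distributions
(Section~\ref{sec:setup}). We show that almost all of the loss can be recovered,
provided that the tied sources differ in their cost-adjusted third moments.
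Our procedure, Compare-then-Shift (OMS-CTS), reports a weighted sample mean moved by
$O((\log^2B)/B)$, in a direction set by one randomized comparison of the variances
(Section~\ref{sec:cts}). This lowers the worst-case regret from order $\sqrt B$ to
$(\Lambda^2+o(1))\log^4B$. For two sources of unit cost and common variance $v$,
\begin{align*}
\Lambda=\frac{\omega_1+\omega_2}{8\,|\mu_{1,3}-\mu_{2,3}|},\qquad
\omega_j=\mu_{j,4}-v^2-\mu_{j,3}^2/v,
\end{align*}
where $\mu_{j,3}$ and $\mu_{j,4}$ are the third and fourth central moments of source $j$.

We then prove that this constant is optimal for any number of sources
(Section~\ref{sec:lower}). We determine the regret exponent at every smaller level
of bias, and show that changing the policy while keeping the GMM estimator cannot
improve the exponent $1/2$. Finally, we show that the condition on third moments is necessary.
For example, the regret is of order $\log^4B$ near a skewed source and its mirror
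image, but of order $\sqrt B$ near two copies of that source.

\section{Related Work}

OMS was introduced by \citet{gupta2021} and extended to semiparametric models by
\citet{gupta2024}. The guarantees in the latter work are pointwise and first order,
and its Assumption~6 excludes ties. We treat a narrower class of moment conditions,
for which we obtain uniform, second-order results over all estimators.

The closest work is that of \citet{neufeld2014}, who study our model and our notion
of regret in the context of Monte Carlo integration. They show that, with equal
costs, the regret of the sample mean equals the regret of a bandit problem, so that
its minimax order is $\sqrt B$. They also give an upper bound of this order, up to
logarithms, for unequal costs. \citet{masoumian2021} give a lower bound of order
$\sqrt B$ for unbiased estimators and nearly match it for Gaussian sources.
Related bandit problems, in which one looks for a source of low variance, are studied by
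\citet{cowan2015} and \citet{bhat2026}. Our results identify the ties at which
$\sqrt B$ is intrinsic and those at which it comes from the restriction on the estimator.

In adaptive experimental design, \citet{armstrong2022} proves first-order efficiency
bounds that cover all designs. Rates of convergence to the oracle variance are
studied by \citet{zhao2023} and \citet{li2026}, among others. In Neyman allocation
the oracle varies continuously with the variances, whereas ours jumps at a tie.

Our arguments draw on two classical lines of work. The first uses a small bias to
move risk between parameter values. It includes the Cram\'er--Rao differential
inequality \citep{hodges1951}, its integrated form \citep{gill1995}, second-order
minimax theory \citep{levit1980,bickel1981}, and estimation subject to doing well
at a point \citep{bickel1983}; see \citet{sudijono2026} for a recent application to
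randomized experiments. The second is the result of \citet{lai1987} that bandit
regret averaged over a smooth prior is of order $\log^2B$. We show that an estimator
can carry out this averaging itself, at a price equal to a constant times the square of the average.
We also use the exploration bonus of \citet{lai1987} and \citet{audibert2009},
successive elimination \citep{evendar2006}, and paired variance estimates as in
\citet{neufeld2014}.

\section{Online Moment Selection near a Tie}\label{sec:setup}

\subsection{Setup}

An \emph{instance} is a tuple $P=(P_1,\dots,P_K)$ of distributions on $[0,1]$ with a
common mean $\beta$. A query to source $j$ costs a known amount $c_j>0$ and returns an
independent draw $X\sim P_j$. In the language of OMS, source $j$ selects the moment
condition $\EB_{P_j}[X-\beta]=0$.

A \emph{policy} picks the source $A_t$ at time $t$ from the past data and independent
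randomness, and observes $X_t$. It stops just before the first query that would
exceed the budget $B$. If $N_j$ is the number of queries to source $j$, the amount
spent is $\widetilde B:=\sum_jc_jN_j\in(B-c_{\max},B]$. A \emph{procedure} is a policy
together with a possibly randomized estimator $\hb$. Both may depend on $B$.

\paragraph{Notation.}
Let $v_j$, $\mu_{j,3}$ and $\mu_{j,4}$ be the second, third and fourth central moments
of $P_j$, and put
\begin{align*}
V_j:=c_jv_j,\qquad g_j:=c_j^2\mu_{j,3},\qquad
\omega_j:=c_j^3\min_{a}\operatorname{Var}_{P_j}(X^2-aX)
=c_j^3\big(\mu_{j,4}-v_j^2-\mu_{j,3}^2/v_j\big).
\end{align*}
Let $V_*:=\min_jV_j$, $\Delta_j:=V_j-V_*$ and $\IM(P):=\{j:\Delta_j=0\}$. We call $P$ a
\emph{tie} if $|\IM(P)|\ge2$. The neighborhood $\BM_\epsilon(P^0)$ consists of all
instances in which the first four moments of every source differ from those under $P^0$
by less than $\epsilon$. A superscript $0$ means evaluation at $P^0$.
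We write $L:=\log B$ and $\log_+:=\max(\log,0)$. The letter $C$ denotes a positive
constant that may change from line to line. It may depend on $P^0$, the costs and
fixed tuning parameters, but not on $B$ or $P$.

\subsection{Examples}

\begin{example}[Choosing covariates]
In a randomized trial with known treatment probability, source $j$ records the
treatment, a bounded outcome, and the $j$th of several covariate sets. The augmented
inverse propensity score built from any fixed bounded outcome model is unbiased for
the average treatment effect. After a common affine rescaling, these scores form an
instance. The backdoor and frontdoor moments in Example~3 of \citet{gupta2024} have the
same form when their nuisance functions are held at values that make both valid.
\end{example}

\begin{example}[Monte Carlo]
Each source is a bounded unbiased simulator for one integral, and $c_j$ is its
running time \citep{neufeld2014}.
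\end{example}

\subsection{Regret and Bias}

A fixed policy that queries the sources in proportions $\kappa$ gives GMM the asymptotic
variance $(\kappa^\top c)/\sum_j(\kappa_j/v_j)$ on the scale $\sqrt B$. The minimum
over $\kappa$ is $V_*$.

\begin{definition}[Regret]
The regret, scaled bias and allocation regret of a procedure are
\begin{align*}
R_B(P):=B^2\,\EB[(\hb-\beta)^2]-BV_*,\quad
b_B(P):=B\,\EB[\hb-\beta],\quad
r_B(P):=\sum_jc_j\Delta_j\EB[N_j].
\end{align*}
\end{definition}

Thus $R_B/B$ is the finite-budget version of the regret of \citet{gupta2024}, and $r_B$
is the usual bandit regret.

\begin{assumption}[Non-degeneracy]\label{as:support}
Every $P^0_j$ has at least three support points.
\end{assumption}

\begin{assumption}[Distinct third moments]\label{as:distinct}
The numbers $g^0_j$, $j\in\IM(P^0)$, are distinct.
\end{assumption}

Assumption~\ref{as:support} says that all $v_j^0$ and $\omega_j^0$ are positive. Under
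Assumption~\ref{as:distinct}, we label the sources so that $\IM(P^0)=\{1,\dots,k\}$
and $g^0_1<\dots<g^0_k$, and define
\begin{align}\label{eq:Lambda}
\Lambda=\Lambda(P^0):=\frac18\sum_{j=1}^{k-1}
\frac{\omega^0_j+\omega^0_{j+1}}{g^0_{j+1}-g^0_j}.
\end{align}
Equivalently, $8\Lambda=\sum_{j\le k}\omega_j^0\alpha_j$, where $\alpha_j:=\alpha_j^-+\alpha_j^+$,
$\alpha_j^-:=1/(g^0_j-g^0_{j-1})$ and $\alpha_j^+:=1/(g^0_{j+1}-g^0_j)$, with
$\alpha_1^-=\alpha_k^+=0$.

\section{OMS via Compare-then-Shift (OMS-CTS)}\label{sec:cts}

We use estimators of the form
\begin{align}\label{eq:estimator}
\hb=\frac1{\widetilde B}\Big(\sum_tc_{A_t}X_t+D\Big),\qquad |D|\le H=O(L^2).
\end{align}
The stopped martingale $M:=\sum_tc_{A_t}(X_t-\beta)$ satisfies $\EB[M]=0$ and
$\EB[M^2]=\sum_jc_jV_j\EB[N_j]\le BV_*+r_B$. Since $B(\hb-\beta)=(1+O(1/B))(M+D)$ and
$\EB[(M+D)^2]\le CB$,
\begin{align}\label{eq:decomp}
R_B\le r_B+2\EB[MD]+H^2+C,\qquad |b_B|\le H+C/\sqrt B.
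\end{align}
We will make $2\EB[MD]$ cancel $r_B$.

The idea, informally, is as follows. The covariance $\EB[MD]$ is the derivative of
$\EB[D]$ when each $P_j$ is tilted by $e^{sc_jx}$. This tilt moves $V_j$ at speed $g_j$,
so under Assumption~\ref{as:distinct} it carries the instance across the tie. We
therefore need $\EB[D]$ to decrease at rate $r_B/2$ along this path. Although $r_B$ peaks
at order $\sqrt B$, it behaves like $\log(B\Delta^2)/\Delta$ at gap $\Delta$, and its
integral along the path is only of order $L^2$. A shift of size $L^2$ should then
suffice, at a price of $L^4$. The difficulty is to produce such a shift without
adding noticeably to $r_B$.

\subsection{The procedure near a given tie}

We first tune the procedure to a tie $P^0$ satisfying
Assumptions~\ref{as:support} and~\ref{as:distinct}; Theorem~\ref{thm:upper} removes
this knowledge. Only the sources $1,\dots,k$ are used. Fix $\eta\in(0,1/10]$ and
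$\rho\in[0,1/2)$. The parameter $\rho$ limits the bias, and $\rho=0$ gives the smallest
regret. Put
\begin{gather*}
\ell:=\lceil L^{1/4}\rceil,\qquad \delta_0:=\ell/\sqrt B,\qquad \delta_1:=B^{-\rho}/16,\qquad
\lambda(x):=\log(Bx^2)+\eta L,\\
Z:=\int_{\delta_0}^{\delta_1}\frac{\lambda(x)}x\,dx,\qquad
\vartheta:=\frac{(1+\eta)^2}{(1-3\eta)^2},\qquad H:=\frac{4\vartheta\Lambda Z}{1-4\eta}.
\end{gather*}
An \emph{$n$-estimate} of $V_j$ is the average of $c_j(X-X')^2/2$ over $n$ fresh pairs
of draws from source $j$.

\paragraph{Screening.}
For an integer $q\ge1$, the subroutine \Screen$(q)$ starts from $\SM=\{1,\dots,k\}$. In round
$i=1,\dots,q$, it computes an $\ell2^{i+q}$-estimate for each source in $\SM$, and removes
the sources whose estimate exceeds the smallest one by more than $2^{-i}$. It returns $\SM$.

\paragraph{Stage I (compare).}
Independently draw a source $J$ with $\PB(J=j)=\omega^0_j\alpha_j/(8\Lambda)$ and a scale
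$\delta\in[\delta_0,\delta_1]$ with density $\lambda(\delta)/(Z\delta)$. Let
$q_\delta:=\lfloor\log_2(1/(8\delta))\rfloor$. Run \Screen$(1),\dots,$\Screen$(q_\delta)$ in
turn. If some call returns a single source, declare it the winner $W$ and end the stage.
Otherwise, let $\SM$ be the last output and $m:=\lceil\ell/\delta^2\rceil$. Compute
$m$-estimates $\hV_j$ for $j\in\SM$, and set
\begin{align}\label{eq:winner}
W:=\arg\min_{j\in\SM}\big\{\hV_j+G_j/\sqrt m-\xi\,\one\{j=J\}\big\},
\end{align}
where the $G_j$ are standard normal and $\xi$ is uniform on $[-\eta\delta,(1+\eta)\delta]$,
all drawn independently. This stage makes at most $C\ell/\delta_0^2=CB/\ell$ queries, so it
is affordable for large $B$.

\paragraph{Stage II (collect).}
Let $a_j$ minimize $\operatorname{Var}_{P_j^0}(X^2-aX)$. For a draw $X$ from source $j$, let
$Y:=c_j(X^2-a_jX)$. With $h_j(x):=c_j(a_jx-x^2)$, we have $V_j=\EB_{P_j}[Y]+h_j(\beta)$.
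Put $\sigma_j^2:=(1+\eta)\omega_j^0/c_j$. Query every source $n_0:=\lceil L^2\rceil$ times.
Then, until the budget runs out, query a source that minimizes
\begin{align}\label{eq:index}
\overline Y_j+h_j(\overline X)-e_j(n_j),\qquad
e_j(n):=\sqrt{2(1+\eta)\sigma_j^2\log_+(B/n)/n}.
\end{align}
Here $n_j$ and $\overline Y_j$ are the number of Stage~II draws from source $j$ and their
average $Y$, and $\overline X$ is the average of all Stage~II draws.

\paragraph{Shifting the estimate.}
Report Eq.~\ref{eq:estimator}, summing over the draws of both stages, with
\begin{align*}
D:=\frac{2H}{\alpha_J}f_J(W),\qquad
f_j(w):=\alpha_j^-\big(\one\{w\ge j\}-\tfrac12\big)+\alpha_j^+\big(\one\{w>j\}-\tfrac12\big).
\end{align*}
For two sources, $D=H$ if the source with the larger $g_j^0$ wins, and $D=-H$ otherwise.

\subsection{Regret}

The next two lemmas and Prop.~\ref{prop:local} hold for all sufficiently small $\epsilon$
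(depending on $P^0$ and $\eta$), all large $B$, and all $P\in\BM_\epsilon(P^0)$. We take
$\epsilon$ small enough that $\IM(P)\subset\{1,\dots,k\}$ and $\Delta_j\le1$ for $j\le k$.
Fix a best source $j^*\in\IM(P)$. For $j\le k$, put $x_j:=\max(\Delta_j,\delta_0)$, and let
$x_{\min}:=\min_{j\ne j^*}x_j$. Let $M^{\rm I}$ be the part of $M$ that comes from Stage~I.
Appendix~\ref{app:upper} contains the proofs of the lemmas and of Theorem~\ref{thm:upper}.

\begin{lemma}[Stage I]\label{lem:compare}
Stage~I contributes at most $C\ell/x_{\min}$ to $r_B$, and
\begin{align*}
\EB\big[M^{\rm I}f_J(W)\mid J,\delta\big]\le
-\frac{1-4\eta}{\delta}\,\one\{J\ne j^*,\ \Delta_J\le\delta\}+C+\frac{C}{L^2x_{\min}}.
\end{align*}
\end{lemma}

\begin{lemma}[Stage II]\label{lem:collect}
If $\Delta_j>0$, the Stage~II queries to source $j$ contribute at most
\begin{align*}
\min\Big\{B\Delta_j,\ \frac{2\vartheta\omega_j^0\log_+(B\Delta_j^2)+C}{\Delta_j}+CL^2\Big\}
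\end{align*}
to $r_B$. This does not require Assumption~\ref{as:distinct}.
\end{lemma}

\begin{proposition}\label{prop:local}
OMS-CTS satisfies $R_B(P)\le H^2+CL^2B^\rho$ and $|b_B(P)|\le H+1$. Moreover,
$\lim_{\eta\to0}\lim_{B\to\infty}H/L^2=(1-2\rho)^2\Lambda$.
\end{proposition}

\begin{proof}
Since $B\delta_0=\ell^2/\delta_0$, the two lemmas give
\begin{align}\label{eq:r-upper}
r_B\le\sum_{j\ne j^*}\frac{2\vartheta\omega_j^0\log(Bx_j^2)+C\ell^2}{x_j}+CL^2.
\end{align}
The shift is determined in Stage~I, so $\EB[MD]=\EB[M^{\rm I}D]$. By the choice of the law of $J$,
\begin{align*}
2\EB[MD]=\frac H{2\Lambda}\sum_{j\le k}\omega_j^0\,\EB[M^{\rm I}f_j(W)\mid J=j].
\end{align*}
Since $\lambda$ is increasing and $0<\lambda(x_j)\le2L$,
\begin{align*}
Z\,\EB\big[\delta^{-1}\one\{\Delta_j\le\delta\}\big]\ge
\lambda(x_j)\Big(\frac1{x_j}-\frac1{\delta_1}\Big)\ge\frac{\lambda(x_j)}{x_j}-CLB^\rho.
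\end{align*}
This is also valid when $x_j>\delta_1$. Lemma~\ref{lem:compare} and $H\le CL^2$ now give
\begin{align}\label{eq:cov-upper}
2\EB[MD]\le-\sum_{j\ne j^*}\frac{2\vartheta\omega_j^0\lambda(x_j)}{x_j}
+\frac C{x_{\min}}+CL^2B^\rho.
\end{align}
In the sum of Eqs.~\ref{eq:r-upper} and~\ref{eq:cov-upper}, the coefficient of $1/x_j$ is at
most $C\ell^2-2\vartheta\omega_j^0\eta L$, which is negative for large $B$. Both bounds now
follow from Eq.~\ref{eq:decomp}. Finally,
$Z/L^2\to(1-2\rho)^2/4+\eta(1-2\rho)/2$.
\end{proof}

A pilot sample of size $O(L^2)$ is enough to choose the tuning from the data.

\begin{theorem}[Upper bound]\label{thm:upper}
There is a procedure, depending only on $B$ and the costs, such that at every $P^0$
satisfying Assumptions~\ref{as:support} and~\ref{as:distinct},
\begin{align*}
\lim_{\epsilon\to0}\limsup_{B\to\infty}\sup_{P\in\BM_\epsilon(P^0)}
\frac{R_B(P)}{\log^4B}\le\Lambda(P^0)^2.
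\end{align*}
\end{theorem}

\section{Lower Bounds and the Role of Bias}\label{sec:lower}

The results of this section are proved in Appendix~\ref{app:lower}. The first shows that
Theorem~\ref{thm:upper} is sharp, even among procedures tuned to $P^0$.

\begin{theorem}[Lower bound]\label{thm:lower}
Suppose that $P^0$ is a tie and that Assumptions~\ref{as:support} and~\ref{as:distinct} hold.
Then, for every procedure and every $\epsilon>0$,
\begin{align*}
\liminf_{B\to\infty}\sup_{P\in\BM_\epsilon(P^0)}\frac{R_B(P)}{\log^4B}\ge\Lambda(P^0)^2.
\end{align*}
\end{theorem}

Next, we limit the bias. Let $R^*_{B,\epsilon}(b_0)$ be the infimum of
$\sup_{\BM_\epsilon(P^0)}R_B$ over the procedures with $\sup_{\BM_\epsilon(P^0)}|b_B|\le b_0$.

\begin{theorem}[Bias--regret trade-off]\label{thm:frontier}
Suppose that the conditions of Theorem~\ref{thm:lower} hold.
(a) For $a\in(0,1)$ and $\tau>0$, all sufficiently small $\epsilon$, and all large $B$,
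\begin{align*}
B^{(1-\sqrt a)/2-\tau}\le R^*_{B,\epsilon}\big(a\Lambda\log^2B\big)\le B^{(1-\sqrt a)/2+\tau}.
\end{align*}
(b) For constant $b_0>0$ and all sufficiently small $\epsilon$,
$R^*_{B,\epsilon}(b_0)=\Theta(\sqrt B)$.
\end{theorem}

Thus $\Lambda$ has a second meaning: $\Lambda(\log^2B)/B$ is the sharp level of bias at which
the regret stops being polynomial.

The two-step GMM estimator used in OMS is biased, but not enough. In our model it is
\begin{align*}
\hb^{\rm GMM}=\frac{\sum_jN_j\overline X_j/\widehat v_j}{\sum_jN_j/\widehat v_j},\qquad
\widehat v_j=\frac1{N_j}\sum_{t:A_t=j}(X_t-\hb^{\rm os})^2,\qquad
\hb^{\rm os}=\frac{\sum_jN_j^2\overline X_j}{\sum_jN_j^2},
\end{align*}
where $\overline X_j$ is the sample mean of source $j$. If some $\widehat v_j=0$, it may take
any value in $[0,1]$.

\begin{theorem}[GMM]\label{thm:gmm}
Suppose that (i) the conditions of Theorem~\ref{thm:lower} hold and (ii) the policy always
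queries every source at least $\log^2B$ times. Then, for every $\epsilon>0$ and all large $B$,
the estimator $\hb^{\rm GMM}$ has
$\sup_{\BM_\epsilon(P^0)}R_B\ge\sqrt B\,e^{-C\sqrt{\log B}}$.
\end{theorem}

Condition~(ii) covers the Explore-then-Commit and Explore-then-Greedy policies of
\citet{gupta2024} whenever their exploration budget is at least $\lceil\log^2B\rceil\sum_jc_j$.
Our last result completes the classification of non-degenerate ties.

\begin{theorem}[Equal third moments]\label{thm:equal}
Suppose that $P^0$ satisfies Assumption~\ref{as:support} but not
Assumption~\ref{as:distinct}. Then $R^*_{B,\epsilon}(\infty)=\Theta(\sqrt B)$ for all
sufficiently small $\epsilon$.
\end{theorem}

\section{Conclusion}

When data is collected in order to estimate a parameter, the regret of the policy need
not be passed on to the estimate. Near a tie between sources with distinct cost-adjusted
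third moments, a bias far below the standard error lowers the worst-case regret from order
$\sqrt B$ to $\Lambda^2\log^4B$, and this is optimal.

The results have two limitations. They are asymptotic: lower-order terms decay only
logarithmically, $\Lambda$ is large when the third moments are close, and we make no claim
about moderate budgets. They also concern moment conditions without estimated nuisance
functions, whose errors can dominate at this scale. It remains open whether the same
dichotomy holds at every discontinuity of the oracle allocation in general moment models.

\clearpage
\appendix

\section{Proofs for OMS-CTS (Section~\ref{sec:cts})}\label{app:upper}

We use the Hoeffding--Azuma inequality and the following maximal inequality.

\begin{proposition}[\citealp{freedman1975}]\label{prop:bernstein}
Let $\Sigma_n$ be the partial sums of i.i.d.\ centered variables that are bounded by $a$ in
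absolute value and have variance at most $\sigma^2$. Then, for $N,z>0$,
$\PB(\max_{n\le N}\Sigma_n\ge z)\le\exp\{-z^2/(2N\sigma^2+2az/3)\}$.
\end{proposition}

\subsection{Stage I}

Call round $i$ of \Screen$(q)$ \emph{accurate} if all its estimates have error at most
$2^{-i}/4$. Call \Screen$(q)$ accurate if all its rounds are.

\begin{lemma}\label{lem:screen}
(a) \Screen$(q)$ is accurate with probability at least $1-Ce^{-\ell/C}$. In that case
\begin{align*}
\{j\le k:\Delta_j\le\tfrac122^{-q}\}\subset\SM\subset\{j\le k:\Delta_j\le\tfrac322^{-q}\}.
\end{align*}
(b) It makes at most $C\ell4^q$ queries, its allocation regret is at most $C\ell2^q$, and
$\EB[\max_{j\in\SM}\Delta_j]\le C2^{-q}$.
\end{lemma}

\begin{proof}
By Hoeffding's inequality, round $i$ is inaccurate with conditional probability at most
$p_i:=C\exp(-\ell2^{q-i}/C)$, and $\sum_ip_i\le Ce^{-\ell/C}$. An accurate round $i$ removes
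no source with $\Delta_j\le2^{-i}/2$. If $j^*$ is still present, it removes every source
with $\Delta_j>\frac322^{-i}$. This proves (a).

The number of queries is at most $2k\sum_{i\le q}\ell2^{i+q}\le C\ell4^q$. If all rounds
before $i$ are accurate, every source in round $i$ has $\Delta_j\le3\cdot2^{-i}$; for $i=1$
this holds because $\Delta_j\le1$. Such rounds therefore contribute at most
\begin{align*}
\sum_{j:\Delta_j>0}c_j\Delta_j\sum_{i:\,2^i\le3/\Delta_j}2\ell2^{i+q}\le C\ell2^q
\end{align*}
to the allocation regret. If $i$ is the first inaccurate round, all sources in later
rounds and in the output have gap at most $3\cdot2^{-i}$. The remaining claims follow
because $\sum_ip_i2^{-i}=2^{-q}\sum_ip_i2^{q-i}\le C2^{-q}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
We condition on $(J,\delta)$ throughout. Let $\Delta_\circ:=\min_{j\le k,\,j\ne j^*}\Delta_j$
and $y:=\max(\Delta_\circ,\delta)\ge x_{\min}$. Note that $8\delta\le2^{-q_\delta}<16\delta$.

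\paragraph{Cost.}
Let $q_\circ$ be the smallest $q\ge1$ with $\frac322^{-q}<\Delta_\circ$, or $\infty$ if there
is none. For $q\ge q_\circ$, an accurate \Screen$(q)$ returns $\{j^*\}$ and ends the stage.
The calls use fresh samples, so for large $B$, \Screen$(q)$ is run with probability at
most $8^{-\max(q-q_\circ,0)}$. The final comparison can only follow \Screen$(q_\delta)$.
Given that this call is run, the comparison makes at most $2km\le C\ell4^{q_\delta}$
queries, and by Lemma~\ref{lem:screen}b its allocation regret is at most
$C\ell2^{q_\delta}$. Sum over $q\le q_\delta$ and use $2^{\min(q_\circ,q_\delta)}\le C/y$.
The allocation regret of Stage~I is then at most $C\ell/y$, which is the first claim. The
expected number of queries is at most $C\ell/y^2$, so
\begin{align}\label{eq:MI}
\EB[M^{\rm I}]=0,\qquad\EB[(M^{\rm I})^2]\le C\ell/y^2.
\end{align}

\paragraph{A good event.}
Draw in advance an independent block of $m$ pairs for every source $j\le k$, and let
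$\hV=(\hV_1,\dots,\hV_k)$ be the resulting estimates. The final comparison reveals the
blocks of the sources in $\SM$. Let $E$ be the event that every executed call of \Screen{} is
accurate and that $|\hV_j+G_j/\sqrt m-V_j|\le\eta\delta/2$ for all $j\le k$. Since $q_\delta\le CL$
and $m\delta^2\ge\ell$, we have $\PB(E^c)\le CLe^{-\ell/C}$. Hence
$\sqrt{\ell\,\PB(E^c)}\le L^{-2}$ for large $B$. On $E$, no source with $\Delta_j\le4\delta$ is
ever removed, and every source with $\Delta_j>4\delta$ has a larger score than $j^*$ in
Eq.~\ref{eq:winner}.

\paragraph{The case $\Delta_\circ>4\delta$.}
Here $W=j^*$ on $E$. By Eq.~\ref{eq:MI} and the Cauchy--Schwarz inequality,
\begin{align*}
\EB[M^{\rm I}f_J(W)]=\EB\big[M^{\rm I}\{f_J(W)-f_J(j^*)\}\big]\le C/(L^2y).
\end{align*}
The indicator in the lemma is zero, so this case is proved.

\paragraph{The case $\Delta_\circ\le4\delta$: removing the screening.}
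For $z\in\RB^k$, define
\begin{align*}
W(z):=\arg\min_{j\le k}\{z_j+G_j/\sqrt m-\xi\one\{j=J\}\},\qquad\Phi(z):=\EB[f_J(W(z))].
\end{align*}
On $E$, at least two sources survive every call, and $W=W(\hV)$. Let $M^{\rm scr}$ and
$M^{\rm blk}$ be the sums of $c_j(X-\beta)$ over the screening draws and over all $k$ blocks.
Unrevealed blocks contribute conditional mean zero given everything that is observed, so
\begin{align*}
\EB[M^{\rm I}f_J(W)]=\EB[(M^{\rm scr}+M^{\rm blk})f_J(W)].
\end{align*}
The second moment of $M^{\rm scr}+M^{\rm blk}$ is at most $C\ell/\delta^2\le C\ell/y^2$.
Replacing $W$ by $W(\hV)$ therefore changes the right side by at most $C/(L^2y)$. Since
$M^{\rm scr}$ has mean zero and is independent of $W(\hV)$,
\begin{align}\label{eq:block}
\EB[M^{\rm I}f_J(W)]\le\EB[M^{\rm blk}\Phi(\hV)]+C/(L^2y).
\end{align}

\paragraph{The covariance as a derivative.}
The function $\Phi$ is a bounded function convolved with a Gaussian of covariance $I/m$, so
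$|\partial_j^2\Phi|\le Cm$. Fix one pair $(X,X')$ in block $j$, and put
$Q:=c_j(X+X'-2\beta)$ and $U:=c_j(X-X')^2/2-V_j$. Expanding the product gives $\EB[Q]=0$ and
$\EB[QU]=c_j^2\mu_{j,3}=g_j$. Let $\hV'$ be $\hV$ with $U/m$ subtracted from coordinate $j$.
It is independent of the pair. Taylor's theorem gives
\begin{align*}
\EB[Q\Phi(\hV)]=\frac{g_j}m\EB[\partial_j\Phi(\hV')]+O(1/m)
=\frac{g_j}m\EB[\partial_j\Phi(\hV)]+O(1/m).
\end{align*}
Write $\partial_g:=\sum_{j\le k}g_j\partial_j$. Summing over all pairs,
\begin{align}\label{eq:stein}
\EB[M^{\rm blk}\Phi(\hV)]\le\EB[\partial_g\Phi(\hV)]+C.
\end{align}

\paragraph{The sign of the derivative.}
Take $\epsilon$ small enough that $g_{j+1}-g_j\ge(1-\eta)(g^0_{j+1}-g^0_j)$ for all $j<k$. Let
$F_j(z):=\PB(W(z)>j)$, so that $F_0=1$, $F_k=0$ and
$\Phi=\alpha_J^-F_{J-1}+\alpha_J^+F_J-\alpha_J/2$. We have $\partial_iF_j\ge0$ for $i\le j$ and
$\partial_iF_j\le0$ for $i>j$. Also $\sum_i\partial_iF_j=0$, because a common shift of the
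coordinates leaves $W(z)$ unchanged. Therefore
\begin{align*}
\partial_gF_{J-1}&=\sum_i(g_i-g_{J-1})\,\partial_iF_{J-1}\le(g_J-g_{J-1})\,\partial_JF_{J-1}
&&\text{if }J>1,\\
\partial_gF_J&=\sum_i(g_i-g_{J+1})\,\partial_iF_J\le-(g_{J+1}-g_J)\,\partial_JF_J
&&\text{if }J<k,
\end{align*}
since every omitted term is non-positive. It follows that
$\partial_g\Phi\le(1-\eta)\,\partial_J(F_{J-1}-F_J)$. Now $F_{J-1}(z)-F_J(z)=\PB(\xi>d(z))$, where
$d(z):=z_J+G_J/\sqrt m-\min_{i\ne J}(z_i+G_i/\sqrt m)$. Hence
\begin{align}\label{eq:density}
\EB[\partial_g\Phi(\hV)]\le-\frac{1-\eta}{(1+2\eta)\delta}\,
\PB\big(-\eta\delta\le d(\hV)\le(1+\eta)\delta\big)\le0.
\end{align}
If $J\ne j^*$, then $|d(\hV)-\Delta_J|\le\eta\delta$ on $E$. If also $\Delta_J\le\delta$, the
probability in Eq.~\ref{eq:density} is at least $\PB(E)$, and the bound is at most
$-(1-4\eta)/\delta$ for large $B$. Combining Eqs.~\ref{eq:block}--\ref{eq:density} proves the lemma.
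\end{proof}

\subsection{Stage II}

\begin{proof}[Proof of Lemma~\ref{lem:collect}]
The bound $B\Delta_j$ is immediate. Let $\Sigma_{i,n}$ be the sum of the first $n$ centered
values of $Y$ from source $i$. Under $P^0$, the variance of $Y$ is $\omega_i^0/c_i$, so for small
$\epsilon$ it is at most $(1+\eta/2)\omega_i^0/c_i$. By Prop.~\ref{prop:bernstein}, there is
$z_0>0$, not depending on $\epsilon$, such that
\begin{align}\label{eq:subg}
\PB\big(\max_{n\le N}\pm\Sigma_{i,n}\ge z\big)\le\exp\{-z^2/(2N\sigma_i^2)\}
\qquad\text{for }0\le z\le z_0N.
\end{align}
Shrink $\epsilon$ so that $\Delta:=\Delta_j\le z_0$. If Eq.~\ref{eq:index} selects $j$, the
index of $j$ is at most that of $j^*$, so one of the following holds:
\begin{align*}
\text{(T1)}\quad&\Sigma_{j^*,n}/n\ge e_{j^*}(n)+\eta\Delta\ \text{ for some }n\ge n_0;\\
\text{(T2)}\quad&|h_j(\overline X)-h_j(\beta)|+|h_{j^*}(\overline X)-h_{j^*}(\beta)|\ge\eta\Delta;\\
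\text{(T3)}\quad&\Sigma_{j,n_j}/n_j\le e_j(n_j)-(1-2\eta)\Delta.
\end{align*}
We bound the expected number of queries to $j$ in each case.

\paragraph{Term (T1).}
Let $t_i:=n_0(1+\eta)^i$. If (T1) holds at some $n\in[t_{i-1},t_i)$, then
\begin{align*}
\Sigma_{j^*,n}\ge\sqrt{2\sigma_{j^*}^2t_i\log_+(B/t_i)}+t_{i-1}\eta\Delta.
\end{align*}
Since $t_i\ge L^2$, the right side is at most $z_0t_i$ for large $B$. By Eq.~\ref{eq:subg}, (T1)
has probability at most $\sum_{i\ge1}(t_i/B)\exp(-t_i\Delta^2/C)\le C/(B\Delta^2)$. There are at most
$CB$ queries in all, so this case contributes at most $C/\Delta^2$.

\paragraph{Term (T2).}
This event forces $|\overline X-\beta|\ge\Delta/C$. All sources have mean $\beta$, so by Azuma's
inequality it has probability at most $2\exp(-t\Delta^2/C)$ after $t$ draws. The sum over $t\ge1$
is at most $C/\Delta^2$.

\paragraph{Term (T3).}
Each value of $n_j$ accounts for at most one query to $j$. Let
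\begin{align*}
n^*:=\Delta^{-2}\max\big\{1,\ 2\vartheta(\omega_j^0/c_j)\log_+(B\Delta^2)\big\}.
\end{align*}
For $n\ge n^*$ we have $e_j(n)\le(1-3\eta)\Delta$, so (T3) forces $\Sigma_{j,n}\le-n\eta\Delta$.
By Eq.~\ref{eq:subg}, this has probability at most $\exp(-n\Delta^2/C)$. This case contributes
at most $n^*+C/\Delta^2$.

Add the $n_0$ initial queries and multiply by $c_j\Delta$ to finish the proof.
\end{proof}

\subsection{Choosing the tuning from the data}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The assumptions, the neighborhoods and the tuning depend on an instance only through the
first four moments of its sources. These moment vectors form a compact set, in which the
two assumptions define a relatively open subset $\mathcal R$. The function $\Lambda$ is upper
semicontinuous on $\mathcal R$. Indeed, $\IM(P)\subset\IM(P^0)$ for $P$ near $P^0$, the $g_j$ and
$\omega_j$ are continuous, and deleting a source from a tie does not increase any remaining $\alpha_j$.

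Let $\mathcal C_n$ be increasing compact subsets of $\mathcal R$ whose relative interiors cover
$\mathcal R$. Fix $n$. For each $Q\in\mathcal C_n$ there are $\epsilon_Q\le1/n$ and a procedure with
$R_B\le(\Lambda(Q)^2+1/n)L^4$ on $\BM_{3\epsilon_Q}(Q)$ for large $B$. If $Q$ is a tie, use
Prop.~\ref{prop:local} with $\rho=0$. Otherwise use the sample mean of the best source under
$Q$, which has regret $O(1)$ near $Q$. Cover $\mathcal C_n$ by finitely many of the sets
$\BM_{\epsilon_Q}(Q)$.

The $n$th procedure takes $\lceil L^2\rceil$ pilot draws from every source. It picks a center $Q$
of the cover whose moments are within $2\epsilon_Q$ of the empirical moments, or any center if
there is none. It then discards the pilot, runs the procedure of $Q$ with the remaining budget
$B-O(L^2)$, and clips the estimate to $[0,1]$.

Let $P\in\mathcal C_n$. With probability at least $1-Ce^{-L^2/C}=1-o(B^{-2})$, all empirical
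moments have error less than the smallest $\epsilon_Q$ in the cover. A suitable center then
exists, and the chosen one satisfies $P\in\BM_{3\epsilon_Q}(Q)$. The loss of budget adds
$O(L^2)$ to the regret. Hence there is $B_n$ such that, for $B\ge B_n$ and $P\in\mathcal C_n$,
\begin{align*}
R_B(P)\le\Big(\sup_{Q\in\mathcal R\cap\BM_{3/n}(P)}\Lambda(Q)^2+\frac2n\Big)L^4.
\end{align*}
Take $B_n$ increasing to infinity, and use the $n$th procedure for $B_n\le B<B_{n+1}$. The theorem
follows from upper semicontinuity.
\end{proof}

\section{Proofs for the lower bounds (Section~\ref{sec:lower})}\label{app:lower}

\begin{proposition}[{\citealp[Thm.~14.2 and Lemma~15.1]{lattimore2020}}]\label{prop:bh}
If $P$ and $P'$ differ only in source $i$, then for every policy and every event $F$
determined by its run,
$\PB_P(F)+\PB_{P'}(F^c)\ge\frac12\exp\{-\EB_P[N_i]\,{\rm KL}(P_i,P_i')\}$.
\end{proposition}

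The cited results have a fixed horizon. They apply here after padding each run with queries to
an uninformative source.

\subsection{A submodel}

By Assumption~\ref{as:support}, the exponential family proportional to $e^{ax+a'x^2}dP_j^0(x)$
is minimal. Near $P_j^0$ it is therefore smoothly parametrized by its mean and variance. Let
$P_j^{0,u_j}$ be the member with mean $\beta^0$ and $V_j=V_j^0+u_j$. Let $P_j^{s,u_j}$ be its tilt
by $e^{ax}$, with $a$ chosen so that the mean is $\beta^0+s$. This defines instances $P^{s,u}$ for
$(s,u)$ near $0$, and $V_j$ is a smooth function of $(s,u_j)$.

The score of $P_j^{s,u_j}$ for $s$ is $(x-\beta)/v_j$. Hence
\begin{align}\label{eq:flow}
\partial_sV_j=c_j\mu_{j,3}/v_j=g_j/V_j.
\end{align}
When the mean is held fixed, the score for $a'$ is the residual of $x^2$ after regression on
$(1,x)$. Its variance is $\omega_j/c_j^3$, and $dV_j/da'=\omega_j/c_j^2$. The Fisher information for
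$V_j$ is thus $c_j/\omega_j$. For two members with the same mean that both tend to $P_j^0$, this gives
\begin{align}\label{eq:kl}
{\rm KL}(P_j,P_j')=(1+o(1))\,c_j(V_j-V_j')^2/(2\omega_j^0).
\end{align}
We work with $\tr:=\sum_j(V_*/V_j)\,c_j\Delta_j\EB[N_j]$, which lies between $r_B/C$ and $r_B$. We may
assume that the estimator has finite MSE, and we write $b$ for $b_B$.

\begin{lemma}[Information inequality]\label{lem:info}
At every $P^{s,u}$, we have $R_B\ge b^2+2V_*\,\partial_sb+\tr$.
\end{lemma}

\begin{proof}
The score of the whole run is $S:=\sum_t(X_t-\beta)/v_{A_t}$. It has mean zero, and
\begin{align*}
V_*^2\,\EB[S^2]=\sum_jc_j\EB[N_j]\,V_*^2/V_j=V_*\EB[\widetilde B]-\tr\le BV_*-\tr.
\end{align*}
For fixed $B$, the likelihood ratio and its derivatives are bounded, so we may differentiate under
the expectation to get $\operatorname{Cov}(B\hb,S)=B+\partial_sb$. Expanding
$\operatorname{Var}(B\hb-V_*S)\ge0$ yields $\operatorname{Var}(B\hb)\ge BV_*+2V_*\partial_sb+\tr$.
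Now add $b^2-BV_*$.
\end{proof}

\subsection{The allocation regret}

The next two lemmas adapt the argument of \citet{lai1987} to shrinking neighborhoods.

\begin{lemma}\label{lem:two-point}
For each $\eta\in(0,1/4]$ there are a constant $C_\eta$ and a neighborhood of $(s,u)=0$ in which the
following holds for $B\ge6c_{\max}$. Suppose that (i) two instances $P,P'$ of the submodel differ only in a source
$i\in\IM(P^0)$; (ii) $\Delta:=\Delta_i(P)$ satisfies $B\Delta^2\ge C_\eta$; and (iii) under $P'$, source $i$
is best by a margin of exactly $\chi\Delta$, where $\eta\le\chi\le1/\eta$. Then
\begin{align*}
\tr(P)+\eta^2\,\tr(P')\ge\frac{(1-\eta)^3}{(1+\chi)^2}\cdot\frac{2\omega_i^0\log(B\Delta^2)}{\Delta}.
\end{align*}
\end{lemma}

\begin{proof}
Let $d:=\EB_P[N_i]\,{\rm KL}(P_i,P_i')$. We have $V_i-V_i'=(1+\chi)\Delta$. In a small neighborhood,
$V_*/V_i\ge1-\eta$, and Eq.~\ref{eq:kl} gives
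\begin{align*}
\tr(P)\ge(1-\eta)c_i\Delta\,\EB_P[N_i]\ge\frac{(1-\eta)^2}{(1+\chi)^2}\cdot\frac{2\omega_i^0d}\Delta.
\end{align*}
This suffices if $d\ge(1-\eta)\log(B\Delta^2)$. Otherwise, let $F:=\{c_iN_i\ge B/2\}$. On $F^c$, at least
$B/3$ is spent on the other sources. By Prop.~\ref{prop:bh},
\begin{align*}
\tr(P)+\eta^2\tr(P')\ge\frac{\eta^3B\Delta}C\{\PB_P(F)+\PB_{P'}(F^c)\}\ge\frac{\eta^3(B\Delta^2)^\eta}{C\Delta}.
\end{align*}
This exceeds the claimed bound when $C_\eta$ is large enough.
\end{proof}

\begin{lemma}\label{lem:integrated}
Suppose that the conditions of Theorem~\ref{thm:lower} hold, and let $\zeta\in(0,1)$. If $h$ is small enough
and $Bh^2$ is large enough, both depending only on $\zeta$, $P^0$ and the costs, then for every policy there
is $u$ with $\|u\|\le Ch$ and
\begin{align*}
\int_{-h}^h\tr(P^{s,u})\,ds\ge(1-\zeta)\,4V_*^0\Lambda\log^2(Bh^2).
\end{align*}
\end{lemma}

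\begin{proof}
We arrange for each of the $k$ tied sources to be best in turn as $s$ varies. Set $u_j=0$ for $j>k$.
Let $\gamma_j:=g_j^0/V_*^0$ and $\Gamma_j:=\gamma_{j+1}-\gamma_j>0$. By Eq.~\ref{eq:flow}, as $h\to0$,
\begin{align}\label{eq:lines}
\{V_j(ht,hz_j)-V_*^0\}/h\longrightarrow z_j+\gamma_jt\qquad(j\le k)
\end{align}
uniformly on compact sets, together with first derivatives. Pick $\frac12>t_1>\dots>t_{k-1}>-\frac12$
and $\bar z\in\RB^k$ with $\bar z_{j+1}-\bar z_j=-\Gamma_jt_j$. At $z=\bar z$, line $j+1$ minus line $j$
in Eq.~\ref{eq:lines} equals $\Gamma_j(t-t_j)$. So these two lines cross at $t_j$, where all other lines are
strictly higher.

It follows that there are a cube $\UM$ centered at $\bar z$ and a number $\nu>0$ with the following
properties, for all small $h$, $u\in h\UM$ and $j<k$. On $[-h,h]$, the function $s\mapsto V_{j+1}-V_j$ has
slope $(1+o(1))\Gamma_j$, and its range contains $[-\nu h,\nu h]$. Wherever $|V_{j+1}-V_j|\le\nu h$, all
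other sources are strictly worse than both $j$ and $j+1$.

Fix $\eta\in(0,1/4]$. Let $\UM'$ be the concentric cube of volume $(1-\eta)|\UM|$, and let
$\Omega:=[-h,h]\times h\UM$. For $\nu'\in(0,\nu]$ and each ordered pair with $\{i,i'\}=\{j,j+1\}$, define
\begin{align*}
E_{ii'}:=\big\{(s,u)\in[-h,h]\times h\UM':\ \sqrt{C_\eta/B}\le V_i-V_{i'}\le\nu'h\big\}.
\end{align*}
On $E_{ii'}$, source $i'$ is best and source $i$ is second best. These $2(k-1)$ sets are therefore
disjoint, and $\Delta_i=V_i-V_{i'}$ on $E_{ii'}$.

Let $\Psi$ be the map on $E_{ii'}$ that changes only $u_i$, so that $V_i$ becomes
$V_{i'}-\eta(V_i-V_{i'})$. Since $\partial V_i/\partial u_i=1+o(1)$, this map is injective, its Jacobian is
at least $\eta/2$ in absolute value, and it moves $u_i$ by at most $2\nu'h$. Choose $\nu'$, depending on $\eta$,
so that its image lies in $\Omega$. Then $\int_{E_{ii'}}\tr\circ\Psi\le(2/\eta)\int_\Omega\tr$.
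Integrate Lemma~\ref{lem:two-point} with $\chi=\eta$ over each $E_{ii'}$ and add the results:
\begin{align*}
(1+4k\eta)\int_\Omega\tr\ \ge\ \frac{(1-\eta)^3}{(1+\eta)^2}
\sum_{(i,i')}\int_{E_{ii'}}\frac{2\omega_i^0\log(B\Delta_i^2)}{\Delta_i}\,ds\,du.
\end{align*}
For fixed $u$, change variables from $s$ to $\Delta_i$. The inner integral equals
\begin{align*}
(1+o(1))\frac{\omega_i^0}{2\Gamma_j}\big\{\log^2(B\nu'^2h^2)-\log^2C_\eta\big\}
\ \ge\ (1-\eta)\frac{\omega_i^0}{2\Gamma_j}\log^2(Bh^2)
\end{align*}
when $h$ is small and $Bh^2$ is large. By Eq.~\ref{eq:Lambda}, the factors $\omega_i^0/(2\Gamma_j)$ sum to
$4V_*^0\Lambda$. Divide by $|h\UM|$ and take $\eta$ small. The claim then holds on average over $u\in h\UM$,
and so it holds for some $u$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:lower}--\ref{thm:gmm}}

The three lower bounds come from one inequality. Let $\overline R:=\max\{0,\sup_{\BM_\epsilon(P^0)}R_B\}$. We may
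assume that $\overline R\le B$, so that $b^2\le CB$. Fix $\zeta\in(0,1/10)$. Choose $s_0>0$ such that
$P^{s,u}\in\BM_\epsilon(P^0)$ and $|V_*/V_*^0-1|\le\zeta$ whenever $|s|,\|u\|\le s_0$. Let $w=O(L^{-2})$, with
$Bw^2$ larger than a sufficiently large constant, and take $u$ from Lemma~\ref{lem:integrated} with $h=\zeta w$.

Put $\varphi(s):=e^{-|s|/w}/(2w)$. Multiply Lemma~\ref{lem:info} by $\varphi/V_*$ and integrate over
$[-s_0,s_0]$, treating the term $\partial_sb$ by parts. We have $|\varphi'|=\varphi/w$, and the boundary terms are
$O(Be^{-s_0/w})=o(1)$. Therefore
\begin{align}\label{eq:master}
\frac{\overline R}{(1-\zeta)V_*^0}\ge\int\varphi\Big(\frac{b^2}{V_*}-\frac{2|b|}w\Big)ds+I-o(1),
\qquad I:=\int\frac{\varphi\,\tr}{V_*}\,ds.
\end{align}
Since $\varphi\ge e^{-\zeta}/(2w)$ on $[-h,h]$, Lemma~\ref{lem:integrated} gives
\begin{align}\label{eq:I}
I\ge(1-3\zeta)\frac{2\Lambda}w\log^2(\zeta^2Bw^2).
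\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Use $b^2/V_*-2|b|/w\ge-V_*/w^2$, and take $w=V_*^0/(\Lambda L^2)$. Eqs.~\ref{eq:master} and~\ref{eq:I} give
$\overline R\ge(1-\zeta)(1-7\zeta-o(1))\Lambda^2L^4$. Let $\zeta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frontier}]
(a) Let $0<\rho<(1-\sqrt a)/2$ and $w=B^{-\rho}$. If $|b|\le a\Lambda L^2$, the right side of
Eq.~\ref{eq:master} is at least
\begin{align*}
2\Lambda L^2B^\rho\big\{(1-3\zeta)(1-2\rho)^2-a-o(1)\big\}.
\end{align*}
For small $\zeta$ the braces have a positive limit, which proves the lower bound. For the upper bound, let
$(1-\sqrt a)/2<\rho<1/2$. For small $\eta$, Prop.~\ref{prop:local} gives $|b|\le H+1\le a\Lambda L^2$ and
$R_B\le CL^4B^\rho$.

(b) Take $w=C_1/\sqrt B$, with $C_1$ so large that $(1-3\zeta)\Lambda\log^2(\zeta^2C_1^2)\ge2b_0$ and that
Lemma~\ref{lem:integrated} applies. Then Eq.~\ref{eq:master} gives $\overline R\ge\sqrt B/C$. For the upper bound,
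run Stage~II alone with $D=0$. The bound in Lemma~\ref{lem:collect} is at most $C\sqrt B$ for every $\Delta_j$.
By Eq.~\ref{eq:decomp}, $R_B\le C\sqrt B$ and $|b|\le C/\sqrt B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gmm}]
We first bound the bias in the submodel. Let $M_j:=\sum_{t:A_t=j}(X_t-\beta)$. By Hoeffding's inequality and a
union bound over the possible values of $N_j$, with probability $1-O(B^{-3})$,
\begin{align*}
|M_j|\le\sqrt{2N_jL}\quad\text{and}\quad
\Big|\sum_{t:A_t=j}\{(X_t-\beta)^2-v_j\}\Big|\le\sqrt{2N_jL}\qquad\text{for all }j.
\end{align*}
On this event $|\hb^{\rm os}-\beta|\le C\sqrt{L/B}$, and hence $\widehat v_j=v_j+O(\sqrt{L/N_j})$. Since $N_j\ge L^2$,
we have $v_j/2\le\widehat v_j\le1$ for large $B$. Write $S=\sum_jM_j/v_j$ and
$\widehat r:=\sum_jc_j\Delta_jN_j$. Then $|S|\le C\sqrt{BL}$, and
\begin{align*}
\sum_j\frac{M_j}{\widehat v_j}=S+O(L),\qquad
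V_*\sum_j\frac{N_j}{\widehat v_j}=B+O\big(\widehat r+\sqrt{BL}\big),\qquad
\sum_j\frac{N_j}{\widehat v_j}\ge\frac BC.
\end{align*}
It follows that $B(\hb^{\rm GMM}-\beta)=V_*S+O(L+\widehat r\sqrt{L/B})$. Off the event, both
$B(\hb^{\rm GMM}-\beta)$ and $S$ are $O(B)$. Since $\EB[S]=0$ and $\EB[\widehat r]=r_B\le C\tr$,
\begin{align*}
|b|\le C\big(L+\tr\sqrt{L/B}\big).
\end{align*}
Take $w=B^{-1/2}e^{C_1\sqrt L}$, so that $\sqrt{L/B}=o(w)$. For large $B$, the right side of Eq.~\ref{eq:master} is
at least $I/2-CL/w$, with $C$ not depending on $C_1$. By Eq.~\ref{eq:I}, $I\ge4\Lambda C_1^2L/w$. A large enough $C_1$
gives $\overline R\ge1/w$.
\end{proof}

\subsection{Equal third moments}

\begin{proof}[Proof of Theorem~\ref{thm:equal}]
The upper bound is that of Theorem~\ref{thm:frontier}b, which does not use Assumption~\ref{as:distinct}.

For the lower bound, let $1,2\in\IM(P^0)$ have $g_1^0=g_2^0$. Set $u_1=0$. For $j\ge3$, fix $u_j>0$ small enough
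that the instances below lie in $\BM_\epsilon(P^0)$ and in the neighborhood of Lemma~\ref{lem:two-point} for
$\eta=1/4$. For small $s$ and $u_2$, sources $1$ and $2$ are the two best, and Eq.~\ref{eq:flow} gives
\begin{align*}
V_2-V_1=u_2+O(s^2+|su_2|).
\end{align*}
Hence there is a constant $C_1$ such that, with $x:=C_1w^2$ and $w$ small, the choices $u_2=\pm x$ give
$\pm(V_2-V_1)\in[x/2,3x/2]$ for all $|s|\le w$. Call these instances $P^{s,\pm}$. If $Bx^2$ is large enough,
Lemma~\ref{lem:two-point} applies with $\chi\in[1/3,3]$ and yields
\begin{align*}
\tr(P^{s,+})+\tr(P^{s,-})\ge\log(Bx^2)/(Cx).
\end{align*}
Let $\varphi(s):=w^{-1}\cos^2(\pi s/(2w))$ on $[-w,w]$. For either sign, integration by parts gives
\begin{align*}
\int\varphi\Big(\frac{b^2}{V_*}+2\partial_sb\Big)=\int\Big(\frac{\varphi b^2}{V_*}-2\varphi'b\Big)
\ge-\int\frac{V_*\varphi'^2}\varphi\ge-\frac C{w^2}=-\frac{CC_1}x.
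\end{align*}
Multiply Lemma~\ref{lem:info} by $\varphi/V_*$, integrate, and add over the two signs. This gives
\begin{align*}
\sum_{\pm}\int\frac{\varphi\,R_B(P^{s,\pm})}{V_*}\,ds\ge\frac1x\Big\{\frac{\log(Bx^2)}C-CC_1\Big\}.
\end{align*}
Take $x=C_2/\sqrt B$, with $C_2$ so large that the braces exceed $1$. Then
$\sup_{\BM_\epsilon(P^0)}R_B\ge\sqrt B/C$.
\end{proof}

\end{document}
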